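# Rolling-Horizon Vehicle Pre-Allocation with Uncertain Covariates: Trading Spare Vehicles for Forecast Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-period pre-allocation of a divisible fleet on a network of $M$ regions. A vehicle crosses at most one link per period, trips end within the period, and demand is described by scenario-wise ambiguity sets driven by covariates with arbitrary serial dependence. The operator receives an $H$-period probabilistic forecast every $\Delta$ periods and is compared with the optimal policy that knows the model for the whole horizon. The comparison is governed by the notice $N=H-\Delta+1$ and by the network's *interception time* $\kappa$, the time a randomized pursuer needs to meet a moving vehicle. For $N\ge40\kappa$, a rolling-horizon policy with a fraction $\varepsilon=40\kappa/N$ of spare vehicles does at least as well as the optimal policy when moves are free. It is within a factor $O(\varepsilon^{-1}\log^3(2M/\varepsilon))$ when all moves have the same positive cost. Neither bound depends on the horizon, the fleet size, or the fares. The order $\kappa/N$ is exact on every network of diameter at least three: if losses may be arbitrary convex nonincreasing functions, a spare fraction below $\kappa/(1025N)$ admits no finite factor. For scenario-wise lost sales, we prove a matching bound on square grids, and we give networks of diameter at most five that need a spare fraction $\Omega(\sqrt M/N)$ when $N\ge\sqrt M$. In contrast, if the covariates are known over the forecast window, moves are free, and $N$ is at least twice the diameter, scenario-wise lost sales can be kept within a factor of two without spare vehicles.

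*Key words:* vehicle pre-allocation; distributionally robust optimization; covariate information; rolling horizon; pursuit and evasion

## 1. Introduction

This paper asks how far ahead a fleet operator must look, and how often it must reoptimize, when vehicles are sent out before demand and its covariates are known. Hao et al. (2020) solve the single-period problem, in which idle taxis are pre-allocated before the weather is observed. For the multi-period problem they suggest a rolling horizon. They leave open how to treat covariates that are correlated over time, and how the division of the horizon and the frequency of reoptimization affect performance.

The difficulty is that crossing a city takes several periods, during which new covariate information arrives. A plan that is optimal for the current forecast may put the fleet in a position that a later forecast shows to be wrong. To correct it, vehicles must leave posts where they are still needed. They must also join a new plan that keeps moving in response to the weather while they travel.

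We measure the resulting damage by the number of additional vehicles needed to offset it. Let $N$ be the number of periods of notice that the forecasts guarantee, and let $\kappa$ be the time needed to intercept a moving vehicle with probability one half. Our model has a divisible fleet, trips that end within a period, and a common cost per move. For $N\ge40\kappa$, we obtain three results.

First, a spare fraction of order $\kappa/N$ is sufficient (Theorem 1). With it, a rolling-horizon policy matches the optimal dynamic policy if moves are free, and has a bounded cost ratio otherwise. No stationarity, discounting, or mixing assumption is needed.

Second, this order is necessary on every network of diameter at least three, for general convex losses (Theorem 2). With free moves, the best attainable ratio therefore falls from infinity to one as the spare fraction grows by a constant factor. The frequency of reoptimization enters only through $N$. Reoptimizing in every period, rather than twice per forecast window, changes the required spare fleet by at most a constant factor.

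Third, for the lost-sales function of Hao et al. (2020), the need for spare vehicles comes from the uncertainty of the covariates. On a square grid, no forecast length gives a finite ratio without spare vehicles (Theorem 3). With free moves and covariates that are known over the window, a ratio of two is attainable on every network (Proposition 2).

## 2. Literature Review

Scenario-wise ambiguity sets are due to Chen et al. (2020), and Hao et al. (2020) build them from covariates. Dynamic repositioning is studied by He et al. (2020) under moment ambiguity and by Benjaafar et al. (2022) under a known distribution. Jiang et al. (2025) prove that base-stock repositioning is asymptotically optimal in two regimes. Braverman et al. (2019) analyze a fluid limit with travel times and test a lookahead policy numerically. Zhang et al. (2026) bring contextual information into a multistage repositioning model. We are not aware of an earlier worst-case guarantee that combines travel times, a finite probabilistic forecast, and arbitrary serial dependence.

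Rolling horizons are surveyed by Chand et al. (2002). Classical error bounds, such as those of Alden and Smith (1992), are additive and rely on discounting or ergodicity. Closest to our question are Spencer et al. (2014) and Xu (2015), who determine how much future information a single queue needs as its spare capacity vanishes. Our method builds on averaging the plans of overlapping windows, an idea of Lin et al. (2012) developed by Chen et al. (2016). In their models, a decision can jump to any value at a switching cost. In ours, reaching the new plan is the main difficulty.

Competitive analysis with extra resources goes back to Sleator and Tarjan (1985). For instantaneous movement, competitive algorithms are known for convex function chasing (Sellke 2020), allocation on stars (Bansal and Coester 2021), the $k$-server problem (OpenAI 2026), and the $k$-taxi problem (Coester et al. 2026). None of these needs extra resources. Our lower bounds show that this feature is lost once travel takes time and covariates are uncertain. To control moving costs, we adapt the multiscale entropic update of Coester and Lee (2022), with weights bounded below as in Herbster and Warmuth (2001). Our use of a small capacity slack to pay for movement is in the spirit of Bhattacharya et al. (2023).

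Finally, the interception time is a randomized relative of the capture time in the game of cops and robbers (Aigner and Fromme 1984). Adler et al. (2003) study randomized pursuit of an invisible evader. Our evader is visible but cannot see the pursuer.

## 3. Multi-Period Vehicle Allocation Problem

The regions $[M]$, $M\ge2$, form a connected undirected graph $G$. Two regions are adjacent if a vehicle sent from one can serve the other in the same period. Let $d(i,j)$ be the graph distance, $\tau$ the diameter, and $\mathcal N(i)=\{j:d(i,j)\le1\}$. For a vector $a$ and a set $U$, write $a(U)=\sum_{i\in U}a(i)$. For nonnegative vectors with equal totals, $d(y,y')$ is the least cost of transporting $y$ to $y'$ at unit costs $d(i,j)$.

A divisible fleet of size $S$ starts at $a_0\in\mathbb R_+^M$. In period $t\in[T]$, the operator sends $x_t(i,j)\ge0$ vehicles from $i$ to $j\in\mathcal N(i)$, subject to

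$$\sum_j x_t(i,j)=a_{t-1}(i),\qquad a_t(j)=\sum_i x_t(i,j).\tag{1}$$

The moving cost is $w|x_t|$, where $w\ge0$ and $|x_t|=\sum_{i\ne j}x_t(i,j)$.

After this decision, a covariate scenario $\tilde v_t$ and a demand $\tilde z_t\ge0$ are realized. The covariates take finitely many values and have an arbitrary joint law. Given the history $v_1,\dots,v_{t-1}$, the law of $(\tilde z_t,\tilde v_t)$ lies in a scenario-wise ambiguity set $\mathbb F_t$. This set fixes the conditional probability of each scenario and, within each scenario, a mean, a variance bound, and a support interval for each region. These parameters and the fares $r_j\ge0$ may depend on the history. A vehicle that serves a customer is available in the same region in the next period. The worst-case lost sales are

$$f_t(x_t)=\sup_{\mathbb Q\in\mathbb F_t}\mathbb E_{\mathbb Q}\Big[\sum_{j\in[M]}r_j\big(\tilde z_{jt}-a_t(j)\big)^+\Big].\tag{2}$$

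We call (2) a *scenario-wise loss*. It is a sum of functions of the individual $a_t(j)$, because $\mathbb F_t$ constrains only marginal distributions within each scenario.

A *general loss* is any continuous, convex, nonnegative function of $x_t\ge0$ that is nonincreasing in each component. It may depend on the history. This class contains (2), and it also covers pick-ups from other regions and booked one-way trips to adjacent regions. We set $f_t=0$ for $t>T$.

An *instance* consists of $a_0$, $T$, the covariate law, and the losses. A policy chooses $x_t$ as a function of $v_1,\dots,v_{t-1}$, at cost

$$\mathbb E\sum_{t\in[T]}\big(f_t(x_t)+w|x_t|\big).\tag{3}$$

For scenario-wise losses, this is the worst-case expected cost over all demand processes whose conditional laws lie in the sets $\mathbb F_t$. Let $\mathrm{OPT}$ be the minimum of (3). The optimal policy knows the entire instance, but not the future realizations.

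A *rolling-horizon policy* knows less. Fix integers $1\le\Delta\le H$. In each period $t=1,1+\Delta,1+2\Delta,\dots$, before deciding, it receives a *forecast*: the conditional law of the covariates and the history-dependent losses for periods $t,\dots,t+H-1$. It may use past covariates and all forecasts received so far. We call

$$N=H-\Delta+1$$

the *notice*. A policy with *spare fraction* $\varepsilon$ starts with $a_0$ and $\varepsilon S$ further vehicles, placed as it likes. It is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ on every instance, where $\mathrm{OPT}$ always refers to the original fleet. Randomization does not help, since replacing random flows by their means cannot increase (3).

## 4. Rolling-Horizon Allocation with Uncertain Covariates

We begin with an example of how uncertain covariates can hold a fleet in place.

**Example 1.** Four regions, north, east, south, and west, form a cycle, and there is one vehicle. During a long stormy spell, each period may bring a warning that a valuable demand will appear in the next period, either in the north or in the south. The vehicle must therefore wait in the east or in the west. It cannot change sides safely, because the south is out of reach from the north and vice versa. If no warning comes, a scheduled demand appears on one side at the end of the spell. The optimal policy waits on that side from the start. A rolling-horizon policy learns the side only after the spell has begun.

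With spare vehicles, the fleet could change sides a few vehicles at a time. The rate of this transfer depends on how long each vehicle needs to join its new plan.

### 4.1. Interception Time

A *walk* is a sequence $X_0,X_1,\dots$ with $X_s\in\mathcal N(X_{s-1})$. In period $s$, a *pursuit rule* sees the target's positions $X_0,\dots,X_s$ and chooses $Y_s\in\mathcal N(Y_{s-1})$, possibly at random. It *meets* the target when $Y_s=X_s$, and it can then follow the target forever.

**Definition 1.** The *interception time* $\kappa$ of $G$ is the least $n$ for which some pursuit rule, from every starting region, meets every fixed walk within $n$ periods with probability at least $1/2$.

**Proposition 1.** *Every network satisfies $\tau\le\kappa\le M\tau$. Square grids satisfy $\kappa\le2\tau$, and planar networks satisfy $\kappa=O(\tau\log^2M)$.*

*Proof.* See Appendix A.1.

### 4.2. Value of Spare Vehicles

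**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\varepsilon N\ge40\kappa$. There is a rolling-horizon policy with spare fraction $\varepsilon$ such that, on every instance with general losses,*

$$\mathbb E\sum_t f_t(x_t)\le\mathrm{OPT},\qquad \mathbb E\sum_t w|x_t|\le\frac{C}{\varepsilon}\ln^3\!\Big(\frac{2M}{\varepsilon}\Big)\,\mathrm{OPT},$$

*where $C$ is an absolute constant. In particular, the policy is 1-competitive if $w=0$.*

*Proof.* Section 5 constructs the policy, and Appendix A.4 proves the bounds.

**Theorem 2.** *Let $G$ be any network with $\tau\ge3$, and let $w\ge0$. If*

$$\varepsilon\le\frac{\kappa}{1000(N+\kappa)},$$

*then no rolling-horizon policy with spare fraction $\varepsilon$ is $c$-competitive for general losses, for any finite $c$.*

*Proof.* See Appendix A.5.

Let $\varepsilon^*$ be the infimum of the spare fractions that allow a finite ratio for general losses. Whenever $\tau\ge3$ and $N\ge40\kappa$, the two theorems give

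$$\frac{\kappa}{1025\,N}\le\varepsilon^*\le\frac{40\,\kappa}{N}.\tag{4}$$

Up to absolute constants, the network thus matters only through $\kappa$, and the forecasting schedule only through $N$. Every $\Delta\le H/2$ gives $N>H/2$, so more frequent reoptimization does not change the order of $\varepsilon^*$.

Theorem 1 also has a form without spare vehicles. Define the *revenue* of a policy as $\mathbb E\sum_t(f_t(0)-f_t(x_t))$. For the losses (2), this is the worst-case expected fare income.

**Corollary 1.** *If $w=0$, some rolling-horizon policy without spare vehicles earns at least a fraction $1-40\kappa/N$ of the optimal revenue on every instance.*

*Proof.* See Appendix A.4.

### 4.3. Cost of Covariate Uncertainty

The proof of Theorem 2 uses losses that couple the regions, and its bad event may be very rare. The next result has neither feature.

**Theorem 3.** *Let $w\ge0$, and consider either of the following cases.*

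*(a) $G$ is a square grid and $\varepsilon_1=\tau/(16(N+\tau))$.*

*(b) $G$ is the network of Appendix A.6 for a prime $q$, which has $8(q^2+q+1)$ regions and diameter at most five, and $\varepsilon_1=q/(8(N+q))$.*

*For every $R>0$ and every rolling-horizon policy with spare fraction $\varepsilon\le\varepsilon_1$, there is an instance with scenario-wise losses and the following properties. Exactly one unit of demand occurs, with fare $R$. A policy that knows the instance always serves it, at a moving cost bounded independently of $R$. The rolling-horizon policy has expected loss at least $R\varepsilon_1/4$. Hence no finite ratio is attainable.*

*Proof.* See Appendix A.6.

By part (a) and Proposition 1, the spare fraction in Theorem 1 and the revenue loss in Corollary 1 have the right order on grids, even for the losses (2). Part (b) shows that the diameter cannot replace $\kappa$ in either result.

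To isolate the role of uncertainty, say that the covariates are *known over the window* if the losses in each forecast do not depend on covariates that are still unobserved.

**Proposition 2.** *Consider instances whose covariates are known over the window.*

*(a) Theorem 1 holds with $\tau$ in place of $\kappa$.*

*(b) If $w=0$, $N\ge2\tau$, and the losses are scenario-wise, some rolling-horizon policy without spare vehicles is 2-competitive.*

*Proof.* See Appendix A.7.

## 5. Solution Approach

The policy of Theorem 1 solves a weighted problem on each of a sequence of overlapping windows. It then transfers the fleet gradually from one plan to the next. We describe the motion of one random vehicle and distribute the fleet according to its law.

### 5.1. Joining a Plan

An interception may take many moves even when the target is close. The following rule pays for them with the target's own moves. Put

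$$\rho(s)=1-2^{-(\lceil s/\kappa\rceil-3)^+},\qquad\text{so that}\qquad\sum_{s\ge1}(1-\rho(s))=4\kappa.$$

**Lemma 1.** *There is a pursuit rule with the following properties for every starting region, every fixed walk, and every $s\ge1$.*

*(i) With probability at least $\rho(s)$, $(Y_{s-1},Y_s)=(X_{s-1},X_s)$.*

*(ii) If the target moves $m$ times in the first $s$ periods, then the pursuer's number of moves in these periods plus $d(Y_s,X_s)$ has expectation at most $d(Y_0,X_0)+4m$.*

*Proof.* See Appendix A.2.

### 5.2. Choosing Where Plans Start

Plans use a virtual fleet of size $S'=(1+\varepsilon/2)S$. A plan need not start where the vehicles are. We call its starting position its *anchor*. Anchors must be good for the current window and must not change too much between windows.

**Lemma 2.** *Let $\varepsilon\in(0,1]$ and $\omega\ge0$. Suppose that convex, nonincreasing, lower semicontinuous functions $g_1,\dots,g_K:\mathbb R_+^M\to\mathbb R_+$ are revealed one at a time. There is a randomized rule that chooses $y_0\ge a_0$ and then, on seeing $g_k$, chooses $y_k\ge0$, all with total $S'$, such that*

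$$\mathbb E\sum_{k=1}^K\Big(g_k(y_k)+\frac{\omega}{A}\,d(y_{k-1},y_k)\Big)\le\sum_{k=1}^K\Big(g_k(y_k^*)+\omega\,d(y_{k-1}^*,y_k^*)\Big)$$

*for every fixed sequence of functions and all nonnegative $y_0^*=a_0,y_1^*,\dots,y_K^*$ with total $S$. Here $A=O(\varepsilon^{-1}\ln^3(2M/\varepsilon))$.*

*Proof.* See Appendix A.3.

### 5.3. The Policy

Let $W=\lfloor N/2\rfloor$, and let $D$ be the least multiple of $\Delta$ with $D\ge W$. For $k\ge0$, put $t_k=1+kD$ and $\mathcal T_k=\{t_k,\dots,t_k+D+W-1\}$. Since $D+W\le2W+\Delta-1\le H$, the forecast received at $t_k$ covers $\mathcal T_k$. Each period belongs to at most two windows.

Let $\sigma_0=1$. For $k\ge1$, let the *switching times* $\sigma_k$ be independent and uniform on $\{t_k,\dots,t_k+W-1\}$. Define the deterministic weights

$$q_{0t}=\Pr(t<\sigma_1),\qquad q_{kt}=\mathbb E\big[\mathbf 1\{\sigma_k\le t<\sigma_{k+1}\}\,\rho(t-\sigma_k+1)\big]\quad(k\ge1),$$

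and $\theta_{kt}=q_{kt}/\sum_{k'}q_{k't}$. The *window problem* at $t_k$ is

$$g_k(y)=\min\ \mathbb E\Big[\sum_{t\in\mathcal T_k}\Big(\theta_{kt}f_t(x_t)+\frac w3|x_t|\Big)\ \Big|\ v_1,\dots,v_{t_k-1}\Big],\tag{5}$$

where the minimum is over non-anticipative flows satisfying (1) with $a_{t_k-1}=y$. The function $g_k$ is finite, convex, and lower semicontinuous. It is nonincreasing because additional vehicles can stand still.

The policy has four steps.

1. At $t_k$, choose the anchor $y_k$ by Lemma 2 with $\omega=w/3$. Let the plan $(x_t^k)_{t\in\mathcal T_k}$ attain $g_k(y_k)$.
2. Create a target $X^k$ at time $t_k-1$ with law $y_k/S'$. Couple the starting regions of successive targets by optimal transport plans. In period $t$, the target moves from $i$ to $j$ with probability proportional to $x_t^k(i,j)$.
3. Start a vehicle $Y$ on $X^0$. In periods $\sigma_k,\dots,\sigma_{k+1}-1$, let it pursue $X^k$ by Lemma 1, with fresh randomness.
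4. Implement the flows $x_t(i,j)=(1+\varepsilon)S\,\Pr(Y_{t-1}=i,\,Y_t=j)$.

The probability in step 4 is over the internal randomness only. The flows are therefore a deterministic function of the information available in period $t$, and they satisfy (1). The initial fleet dominates $a_0$ because $y_0\ge a_0$.

## 6. Conclusion

For general convex losses, networks of diameter at least three, and $N\ge40\kappa$, we have determined the spare fraction that a rolling horizon requires up to an absolute constant. It is the interception time divided by the notice. For scenario-wise lost sales, this fraction is sufficient on every network and necessary, in order, on square grids.

Our results concern information rather than running time. With free moves, each reoptimization is one convex program on the forecast tree, whose size does not depend on $T$ but may be exponential in $H$. With costly moves, the anchor is also defined by a fixed point. We have not optimized the constants or shown that the moving-cost factor is tight. Indivisible vehicles and passenger trips lasting several periods are not covered. It also remains open which networks need no spare vehicles at all under scenario-wise losses.

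## Appendix A: Proofs

### A.1. Proof of Proposition 1

A stationary target at distance $\tau$ gives $\kappa\ge\tau$. Driving to a uniformly random region in $\tau$ periods meets a fixed walk with probability at least $1/M$. Repeating this $M$ times gives $\kappa\le M\tau$.

Suppose that a deterministic team of $c$ pursuers, from any common start, meets every walk within $n$ periods. Imitating a random member succeeds with probability at least $1/c$. Hence $\kappa\le cn$, and $\kappa\le n$ if $c=2$. On a square grid, two suitably placed cops capture a robber within $\tau/2$ rounds (Mehrabian 2011). They reach their places within $\tau$ periods, so $\kappa\le\tau+\tau/2+1\le2\tau$.

For a planar network, fix a shortest-path tree with root $o$. For any set $U$ of regions, there are two tree paths from $o$ whose removal leaves at most $2|U|/3$ elements of $U$ in each component (Lipton and Tarjan 1979, proof of Lemma 2).

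One pursuer can guard such a path $u_0=o,\dots,u_m$ by the method of Aigner and Fromme (1984). The target's shadow $u_{\min\{m,d(o,X_s)\}}$ moves at most one step per period. The pursuer reaches the shadow within $2\tau$ periods, by going to $o$ and sweeping the path, and then stays on it. From then on, it meets the target whenever the target is on the path.

Proceed in phases of $2\tau$ periods. In each phase, let $U$ be the target's component after deleting the guarded paths, and guard two more paths that separate $U$. Each phase shrinks this component by a factor of at least $3/2$. Thus $O(\log M)$ pursuers succeed within $O(\tau\log M)$ periods. ∎

### A.2. Proof of Lemma 1

In the first $2\kappa$ periods, and at all times after a meeting, step along a shortest path toward the target's current region, staying put if already there. If there is no meeting by period $2\kappa$, run independent rounds of the rule of Definition 1 until a meeting occurs.

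By time $s-1$, at least $(\lceil s/\kappa\rceil-3)^+$ rounds have had time to finish. This proves (i).

In a shortest-path step, the pursuer's number of moves plus the new distance is at most the old distance plus the target's number of moves. Summing proves (ii) if no round starts by period $s$.

Otherwise, the pursuer moved in each of the first $2\kappa$ periods, so the same inequality gives $m\ge2\kappa-\tau\ge\kappa$. The moves outside the rounds number at most $d(Y_0,X_0)+m$. The rounds last at most $2\kappa$ periods in expectation, and the final distance is at most $\kappa$. These two terms add at most $3m$. ∎

### A.3. Proof of Lemma 2

If $\omega=0$, take $y_0=(S'/S)a_0$ and let $y_k$ minimize $g_k$ among vectors with total $S'$. Assume from now on that $\omega>0$.

Let $h=\lceil\log_2\tau\rceil+1$. Fakcharoenphol et al. (2004) provide random nested partitions $P_0,\dots,P_h$ of $[M]$ with the following properties. The partition $P_0$ consists of singletons, $P_h=\{[M]\}$, and the clusters of $P_n$ have diameter at most $2^n$. Moreover, for some $\Lambda=O(\log M)$,

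$$\mathbb E\sum_{n:\,P_n\text{ separates }i,j}2^n\le\Lambda\,d(i,j)\qquad\text{for all }i,j.\tag{6}$$

Draw these partitions, and treat clusters of different levels as distinct nodes of a tree. Set

$$\xi=\frac{\varepsilon}{8h},\qquad\zeta=\frac{\xi}{M},\qquad L=\ln\frac1\zeta,\qquad\eta_n=\frac{\omega2^n}{4L\Lambda}.$$

Then $(1-\xi)^{-h}\le2$ and $(1-\xi)^hS'\ge(1+\varepsilon/4)S$.

Each nonroot cluster $c$ holds a share $p_c\ge\zeta$, and the shares of siblings sum to one. Let $c_n(i)$ be the level-$n$ cluster containing $i$. The shares define an anchor and a potential,

$$y(i)=S'\prod_{n<h}p_{c_n(i)},\qquad\psi(i)=\sum_{n<h}(1-\xi)^{-n}\eta_n\ln\frac1{p_{c_n(i)}}.$$

**Initial shares.** Among the children $c$ of each cluster $C$, maximize $\sum_ca_0(c)\ln p_c$. These shares minimize $\langle\psi,a_0\rangle$. If $a_0(C)>0$, they have the form $p_c=\max\{\zeta,\chi a_0(c)/a_0(C)\}$, and summing over $c$ gives $\chi\ge1-\xi$. Hence $y_0\ge(1-\xi)^h(S'/S)a_0\ge a_0$.

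**Update.** Given $\gamma\in\mathbb R_+^M$, assign $\Gamma_{\{i\}}=\gamma_i$ to the leaves and work upward. For a cluster $C$ with children $c$ at level $n$, put

$$p'_c=\max\{\zeta,\ p_ce^{(\Gamma_c-\nu_C)/\eta_n}\},\qquad\Gamma_C=\sum_cp'_c\Gamma_c,$$

where $\nu_C\ge0$ is the unique number for which the new shares sum to one. The new anchor $y'$ is continuous in $\gamma$ and lies in a compact convex subset of the open orthant. On that set, $-\partial g_k$ is nonempty, convex-valued, nonnegative, and bounded, and it has a closed graph. Kakutani's theorem therefore gives a $\gamma$ with $\gamma\in-\partial g_k(y')$. Use this $\gamma$ and set $y_k=y'$.

**Loss.** Let $F$ be the set of children of $C$ with $p'_c>\zeta$. The other shares did not increase, so $\sum_Fp'_c\ge\sum_Fp_c$. Also $\sum_Fp'_c\ge1-\xi$. By the log-sum inequality,

$$\sum_{c\in F}p'_c(\Gamma_c-\nu_C)=\eta_n\sum_{c\in F}p'_c\ln\frac{p'_c}{p_c}\ge0.$$

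Thus $(1-\xi)\nu_C\le\Gamma_C$, and every child satisfies $\eta_n\ln(p'_c/p_c)\ge\Gamma_c-\Gamma_C/(1-\xi)$. Multiply by $(1-\xi)^{-n}$ and sum over the nonroot clusters containing $i$. Since the root has $\Gamma=\langle\gamma,y_k\rangle/S'$, we obtain

$$\gamma_i-\frac{\langle\gamma,y_k\rangle}{(1-\xi)^hS'}\le\psi_{k-1}(i)-\psi_k(i).$$

Multiply by $y_k^*(i)$ and sum over $i$. Using $g_k(y_k)-g_k(y_k^*)\le\langle\gamma,y_k^*-y_k\rangle$ and $(1+\varepsilon/4)^{-1}\le1-\varepsilon/5$ gives

$$g_k(y_k)+\frac\varepsilon5\langle\gamma,y_k\rangle\le g_k(y_k^*)+\langle\psi_{k-1}-\psi_k,\,y_k^*\rangle.\tag{7}$$

**Movement.** Replace the old shares by the new ones from the top level down. Changing the shares of the level-$n$ children of $C$ moves a mass $y_k(C)\sum_c(p'_c-p_c)^+$ by a distance of at most $2^{n+1}$. If $p'_c>p_c$, then

$$p'_c-p_c\le p'_c\ln(p'_c/p_c)\le p'_c\Gamma_c/\eta_n.$$

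Level $n$ therefore contributes at most $2^{n+1}\langle\gamma,y_k\rangle/\eta_n$, and

$$\omega\,d(y_{k-1},y_k)\le8hL\Lambda\,\langle\gamma,y_k\rangle.\tag{8}$$

**Summation.** The potential terms in (7) add up to

$$\langle\psi_0-\psi_K,\,a_0\rangle+\sum_{k=1}^K\langle\psi_{k-1}-\psi_K,\ y_k^*-y_{k-1}^*\rangle.$$

The first term is nonpositive by the choice of the initial shares. The values of $\psi_{k-1}-\psi_K$ at two regions differ by at most $4L\sum_n\eta_n$, summed over the levels that separate them. Apply (6) along an optimal transport plan from $y_{k-1}^*$ to $y_k^*$, which does not depend on the partitions. The $k$th term then has expectation at most $\omega\,d(y_{k-1}^*,y_k^*)$. Together with (7) and (8), this proves the lemma with $A=40hL\Lambda/\varepsilon$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

Sums over $k$ run over the windows with $t_k\le T$.

**Comparison with the optimum.** Let $y_k^*$ be the position of an optimal policy at time $t_k-1$. Its continuation is feasible in (5). The weights satisfy $\sum_k\theta_{kt}=1$, and each move lies in at most two windows. Also $\sum_{k\ge1}d(y_{k-1}^*,y_k^*)$ is at most the policy's total number of moves. Hence

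$$\mathbb E\Big[\sum_{k\ge0}g_k(y_k^*)+\frac w3\sum_{k\ge1}d(y_{k-1}^*,y_k^*)\Big]\le\mathrm{OPT}.$$

On each covariate path, the $g_k$ and $y_k^*$ are fixed, so Lemma 2 applies. Since $g_0(y_0)\le g_0(a_0)$, it gives

$$\mathbb E\Big[\sum_{k\ge0}g_k(y_k)+\frac{w}{3A}\sum_{k\ge1}d(y_{k-1},y_k)\Big]\le\mathrm{OPT}.\tag{9}$$

**Loss.** Each period equals one of $\sigma_1,\sigma_2,\dots$ with probability at most $1/W$, and $W\ge16\kappa/\varepsilon$. Therefore

$$1-\sum_kq_{kt}\le\frac1W\sum_{s\ge1}(1-\rho(s))=\frac{4\kappa}{W}\le\frac\varepsilon4.$$

Fix a covariate path, and condition on the anchors and all targets. The switching times and the pursuit randomness are independent of them. By Lemma 1(i), the event

$$\sigma_k\le t<\sigma_{k+1}\quad\text{and}\quad(Y_{t-1},Y_t)=(X_{t-1}^k,X_t^k)$$

has conditional probability at least $q_{kt}$. For $k=0$, this holds because $Y$ starts on $X^0$. These events are disjoint for different $k$. Given the anchors, $(X_{t-1}^k,X_t^k)$ has law $x_t^k/S'$. Writing $\bar x_t^k$ for the mean of $x_t^k$ over the anchors, we obtain, componentwise,

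$$x_t\ge\frac{1+\varepsilon}{1+\varepsilon/2}\sum_kq_{kt}\,\bar x_t^k\ge\sum_k\theta_{kt}\,\bar x_t^k,$$

because $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. Monotonicity, convexity, and (9) now give

$$\mathbb E\sum_tf_t(x_t)\le\mathbb E\sum_k\sum_t\theta_{kt}f_t(x_t^k)\le\mathbb E\sum_kg_k(y_k)\le\mathrm{OPT}.$$

**Moving cost.** Let $m_k$ be the number of moves of $X^k$. When $Y$ switches from $X^{k-1}$ to $X^k$, its distance to its target grows by at most $m_{k-1}+m_k$ plus the distance between the two targets' starting regions. Summing Lemma 1(ii) over the pursuits, the expected number of moves of $Y$ is at most

$$\frac1{S'}\,\mathbb E\Big[6\sum_k\sum_{t\in\mathcal T_k}|x_t^k|+\sum_{k\ge1}d(y_{k-1},y_k)\Big].$$

Multiply by $w(1+\varepsilon)S$ and use $(1+\varepsilon)S/S'\le4/3$. By (5) and (9), the expected moving cost is at most $4(6+A)\,\mathrm{OPT}$. This proves Theorem 1.

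For Corollary 1, we may assume that $\varepsilon=40\kappa/N\le1$. With $w=0$, the policy above starts at $(1+\varepsilon)a_0$, so the flows $x_t/(1+\varepsilon)$ are feasible for the original fleet. The function $f_t(0)-f_t(\cdot)$ is concave and vanishes at zero. The scaled flows therefore retain at least a fraction $1/(1+\varepsilon)\ge1-\varepsilon$ of the revenue, which was at least optimal before scaling. ∎

### A.5. Proof of Theorem 2

Here and in Appendix A.6, take $S=1$, fix a forecast date $t^\circ\ge\tau+1$, and put

$$\bar t=t^\circ+H,\qquad t^*=\bar t-N=t^\circ+\Delta-1.$$

If two instances differ only in the losses of period $\bar t$, a rolling-horizon policy acts identically on them through period $t^*$.

**The instances.** Let $T=\bar t$, and choose $i_1,i_2$ with $d(i_1,i_2)=\tau$. The fleet, two red tokens, and two blue tokens start at $i_1$. The tokens stay there in period 1. In every later period $t$, each token independently takes a uniformly random step within $\mathcal N(\cdot)$, and $v_{t-1}$ announces these steps.

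Let $m_t^\lambda$ place mass $\lambda/2$ on each red token and $(1-\lambda)/2$ on each blue token. For $t<T$, the loss is

$$f_t=R\min_{\l\in[0,1]}\sum_j\big(m_t^{\l}(j)-a_t(j)\big)^+\Big|_{\l=\lambda},$$

that is, $R$ times the least total shortfall of $a_t$ below $m_t^\lambda$ over $\lambda\in[0,1]$. This is a general loss: the operator may direct a fraction $\lambda$ of the customers to the red pick-up points. In period $T$, the value of $\lambda$ is fixed at $0$ in one instance and at $1$ in the other. Following the tokens of the right color incurs no loss, so $\mathrm{OPT}\le wT$.

Let $\varepsilon_0=\kappa/(1000(N+\kappa))$. We show that every policy has a loss above $R\varepsilon_0$ in some period, on some covariate path of one of the instances. Each path has probability at least $M^{-4T}$, so letting $R$ grow then proves the theorem.

Suppose instead that all losses are at most $R\varepsilon_0$. Let $\lambda_t$ be the least minimizer for $t<T$, and let $\lambda_T$ be the prescribed value. Put $\eta=2\varepsilon_0\le1/500$. Applying the loss bound to a set and to its complement gives

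$$|a_t(U)-m_t^{\lambda_t}(U)|\le\eta\qquad\text{for all }U\subseteq[M].\tag{10}$$

Choose a path on which, at $t^*$, both red tokens are at $i_1$ and both blue tokens are at $i_2$. By symmetry, assume $\lambda_{t^*}\ge1/2$, and take the instance with $\lambda_T=0$. We extend the path so that $\lambda_t$ stays above $1/4$, which is a contradiction. Each step below is cut short if period $T$ is reached.

**Step 1: separating the red tokens.** Move one red token to $i_2$ along a shortest path, keeping the other tokens fixed. For $s<\tau$, the vehicles that were at $i_1$ at time $t^*$ are still within distance $\tau-1$ of $i_1$. That ball contains no blue token, so (10) gives $\lambda_{t^*+s}\ge\lambda_{t^*}-2\eta$.

For the last move, we use a fact that is needed again below. Suppose that a red token is at $i$ at time $t$, and that at time $t+s$ it is the only token within distance $s$ of $i$. The vehicles at $i$ cannot leave that ball, so (10) gives $\lambda_t/2-\eta\le\lambda_{t+s}/2+\eta$, that is,

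$$\lambda_{t+s}\ge\lambda_t-4\eta.\tag{11}$$

Apply (11) with $i=i_1$ and $s=1$. In total, Step 1 lowers $\lambda$ by at most $6\eta$. From now on, the red tokens stay at $i_1$ and $i_2$, and the blue tokens move together along a walk $X_t$.

**Step 2: an arbitrary walk.** Let $b=\lfloor(\tau-1)/2\rfloor\ge1$. The balls of radius $b$ around $i_1$ and $i_2$ are disjoint, so at any time one of them is free of blue tokens. Hence (11) holds for every $s\le b$. Since $\tau\le4b$, any $\tau$ periods lower $\lambda$ by at most $16\eta$.

**Step 3: an evasive walk.** Suppose that $n\ge1$ and $3(n+\tau)<\kappa$. There is a region $i_0$ with the following property:

> (E) No pursuit rule started uniformly at random in $\{i_1,i_2\}$ meets every walk from $i_0$ within $n$ periods with probability at least $1/4$.

Otherwise, a pursuer could spend $\tau$ periods reaching a random one of $i_1,i_2$ and then use the rule for the target's current region. Three such attempts would succeed with probability at least $1-(3/4)^3>1/2$ in fewer than $\kappa$ periods. Note that $i_0\notin\{i_1,i_2\}$, since a pursuer that starts on the target can follow it.

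Suppose that $X_{t_0}=i_0$ and $\lambda:=\lambda_{t_0}\ge1/4$. We claim that some continuation of the walk keeps $\lambda_t>\lambda-10\eta$ for the next $\min\{n,T-t_0\}$ periods. Assume not, and put $\beta=\lambda/2-7\eta>0$. Consider a pursuer that starts uniformly in $\{i_1,i_2\}$ and chooses one of two behaviors with equal probability.

- *Guard.* Wait, and step onto the target as soon as it is within distance one.
- *Imitate.* Simulate the policy on the observed walk. Subtract $\beta$ from $x_s(i_1,i_1)$ and from $x_s(i_2,i_2)$, and move with probabilities proportional to the remaining flows. If these do not define probabilities, stand still.

Both behaviors are admissible, because $x_s$ depends on the walk only through time $s$. Fix a walk, and let $t$ be the first time after $t_0$ with $\lambda_t\le\lambda-10\eta$. If $X_s\in\mathcal N(i_1)\cup\mathcal N(i_2)$ for some $s\in(t_0,t]$, guarding gives a meeting with probability at least $1/4$.

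Otherwise, for $i\in\{i_1,i_2\}$ and $s\in(t_0,t]$, inequality (10) gives

$$x_s(i,i)\ge a_{s-1}(i)-a_s(\mathcal N(i)\setminus\{i\})\ge\frac{\lambda_{s-1}}2-2\eta\ge\beta.$$

The remaining flows are thus nonnegative and satisfy flow conservation through time $t$. At $t_0$, they have mass at most $\lambda/2+\eta-\beta=8\eta$ at each of $i_1,i_2$, and at most $1-\lambda+\eta$ elsewhere. At time $t$, they have mass at least $1-\lambda_t-\eta\ge1-\lambda+9\eta$ at $X_t$.

Let $\pi_1,\pi_2$ be the probabilities that an imitator starting at $i_1,i_2$ is at $X_t$ at time $t$. Then

$$1-\lambda+9\eta\le(1-\lambda+\eta)+8\eta(\pi_1+\pi_2),$$

so $\pi_1+\pi_2\ge1$. The pursuer again succeeds with probability at least $1/4$. This contradicts (E) and proves the claim.

**Step 4: repetition.** Use blocks of $B=\max\{\tau,\lceil\kappa/3\rceil-1\}$ periods. Since $\tau\ge3$, we have $B\ge\kappa/4$. If $B=\tau$, apply Step 2 to each block. Otherwise put $n=B-\tau$, so that $3(n+\tau)<\kappa$. In each block, move the blue tokens to $i_0$ in $\tau$ periods and then apply Step 3.

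A block that starts with $\lambda\ge1/4+16\eta$ lowers $\lambda$ by at most $26\eta$. There are at most $4N/\kappa+1$ blocks. By induction over the blocks, the total decrease, including Step 1, is at most

$$\Big(32+\frac{104N}{\kappa}\Big)\eta=\frac{64\kappa+208N}{1000(N+\kappa)}\le0.208.$$

Indeed, this keeps $\lambda\ge0.292>1/4+16\eta$ at the start of every block. Hence $\lambda_T>1/4$, contradicting $\lambda_T=0$. ∎

### A.6. Proof of Theorem 3

Both constructions use warnings. In each period $t=t^*,\dots,\bar t-1$, if there has been no warning yet, $v_t$ issues one of two warnings, each with probability $1/(4N)$. A warning specifies where and when the only unit of demand will occur. If there is no warning, the demand occurs in period $\bar t$, at one of two places according to the instance. Demand is determined by the history, so the losses have the form (2) with zero variances.

Consider the policy on histories without a warning. For each of the two possible warnings in period $t$, take the shortfall below one of the vehicle mass that could reach the demand in time. Let $\delta_t$ be the sum of the two shortfalls, and let $\bar\delta$ be the unserved demand in period $\bar t$. Since $(1-1/(2N))^N\ge1/2$, the expected loss is at least

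$$R\Big(\frac1{8N}\sum_t\mathbb E\delta_t+\frac12\,\mathbb E\bar\delta\Big).\tag{12}$$

**(a)** Let the grid be $\{0,\dots,n\}^2$, so that $\tau=2n$, and start the fleet at $(0,0)$. A warning in period $t$ announces demand in period $t+n$ at $(0,0)$ or at $(n,n)$. The final demand is at $(n,0)$ in one instance and at $(0,n)$ in the other. A policy that waits at the right corner and responds to any warning always serves the demand, with at most $2n$ moves.

Let $o_t$ be the vehicle mass off the diagonal $j_1+j_2=n$. Only vehicles on this diagonal can respond to both warnings. Hence $o_t\le2\varepsilon+\delta_t$ for $t^*\le t<\bar t$, and $o_{\bar t}\le\varepsilon+\bar\delta$. Every move has an endpoint off the diagonal, so $|x_{t+1}|\le o_t+o_{t+1}$.

Each move changes $\phi(j)=j_1-j_2$ by one. By symmetry, assume $\langle\phi,a_{t^*}\rangle\le0$, and choose the instance with final demand at $(n,0)$. Then

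$$n(1-\varepsilon-2\bar\delta)\le\langle\phi,a_{\bar t}\rangle\le\sum_{t=t^*}^{\bar t-1}|x_{t+1}|\le4\varepsilon N+2\sum_t\delta_t+\bar\delta.$$

For $\varepsilon\le\varepsilon_1$, we have $\varepsilon(n+4N)\le n/2$, so $2\sum_t\delta_t+3n\bar\delta\ge n/2$. Therefore (12) is at least $Rn/(32N+12n)\ge R\varepsilon_1/4$.

**(b)** Let $G_0$ be the point–line incidence graph of the projective plane of order $q$. It is bipartite and $(q+1)$-regular, has $2(q^2+q+1)$ vertices and diameter three, and any two of its vertices have at most one common neighbor.

Take two copies of $G_0$, with vertices $(u,0)$ and $(u,1)$. For each $u$, add two connector regions, each adjacent to exactly $(u,0)$ and $(u,1)$. The resulting network $G$ has $8(q^2+q+1)$ regions and diameter at most five.

Let $X_t$ stay at a fixed vertex of $G_0$ through period $t^*$ and then follow a simple random walk, independent of the warnings. The covariate $v_{t-1}$ announces $X_t$. The fleet starts at a connector of $X_1$. A warning in period $t$ announces demand in period $t+1$ at one of the two connectors of $X_t$. The final demand is at $(X_{\bar t},c)$, where $c\in\{0,1\}$ labels the instance. A policy that follows $(X_t,c)$ and responds to any warning always serves the demand, with at most $N+1$ moves.

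Only vehicles at $(X_t,0)$ and $(X_t,1)$ can respond to both warnings, so the mass elsewhere is at most $2\varepsilon+\delta_t$. Choose $c$ with $a_{t^*}(X_{t^*},c)\le(1+\varepsilon)/2$.

A vehicle at $(X_t,1-c)$ cannot reach $(X_{t+1},c)$ in one period. A vehicle at neither copy of $X_t$ can do so for at most one of the $q+1$ values of $X_{t+1}$. Hence

$$\mathbb E\,a_{t+1}(X_{t+1},c)\le\mathbb E\,a_t(X_t,c)+\frac{2\varepsilon+\mathbb E\delta_t}{q}.$$

Summing over $t$ gives

$$1-\mathbb E\bar\delta\le\frac{1+\varepsilon}2+\frac{2\varepsilon N}{q}+\frac1q\sum_t\mathbb E\delta_t.$$

For $\varepsilon\le\varepsilon_1$, this implies $\mathbb E\bar\delta+\sum_t\mathbb E\delta_t/q\ge1/4$. Therefore (12) is at least $\frac R4\min\{\frac12,\frac q{8N}\}\ge R\varepsilon_1/4$. ∎

### A.7. Proof of Proposition 2

**(a)** Problem (5) now has a deterministic optimal plan. Each target's entire walk can be sampled when the plan is made, and extended beyond the window by standing still. A pursuer can then meet the target with certainty by driving to the region it will occupy $\tau$ periods later. Use this in place of the rounds of Lemma 1. The rest of the proof is unchanged, with $\tau$ in place of $\kappa$.

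**(b)** We first prove a splicing property. Let $b_s$ and $b'_s$, for $0\le s\le\tau$, be the positions under two deterministic plans for $S$ vehicles. We claim that some plan $(c_s)$ satisfies

$$c_0=b_0,\qquad c_\tau=b'_\tau,\qquad c_s\ge\min\{b_s,b'_s\}\ \text{ componentwise.}\tag{13}$$

Represent the two plans as flows $\varphi,\varphi'$ in the time-expanded network, with each stock $b_s(j)$ carried by its own arc. Decompose $\varphi'-\varphi$ into cycles and source-to-sink paths that traverse each arc in the direction given by the sign of this difference. Add to $\varphi$ all paths that start in the last layer.

On every arc, the resulting flow lies between $\varphi$ and $\varphi'$. The added paths remove the entire final surplus $(b_\tau-b'_\tau)^+$. Each of them ends either in the first layer, where it lowers the initial stock, or in the last layer, where it fills part of the deficit $(b'_\tau-b_\tau)^+$. The new flow thus starts at some $\hat b_0\le b_0$ and ends at some $\hat b_\tau\le b'_\tau$. The remaining vehicles can drive from $b_0-\hat b_0$ to $b'_\tau-\hat b_\tau$ within $\tau$ periods. This proves (13).

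Now let $D$ be the least multiple of $\Delta$ with $D\ge\tau$, so that $D+\tau\le H$. In each period $1+kD$, compute a plan for $S$ vehicles that minimizes the loss over the next $D+\tau$ periods. The plan starts from $a_0$ if $k=0$ and from a freely chosen position otherwise. For $k\ge1$, use (13) to pass from the old plan to the new one during their $\tau$ common periods, and then follow the new plan.

Scenario-wise losses are sums of nonnegative nonincreasing functions of the individual stocks. By (13), the loss in a common period is therefore at most the sum of the two plans' losses. So the total loss is at most the sum of the window optima. On every covariate path, each window optimum is at most the optimal policy's loss in that window. Each period lies in at most two windows, which gives the bound $2\,\mathrm{OPT}$. ∎
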